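# Passive Learning of a Multi-Dimensional Input-Output-Map from the Sign of the Error at the Optimal Worst-Case Tracking Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A look-up table is to be learned from queries that do not react to the learner. Each query reveals only whether the applied control was too high or too low.

We prove that every linear learning rule for real-valued measurements, with a known bias bound, can be run on these signs if the control is dithered. The rule then behaves as if its measurements had variance at most $\kappa(\sigma^2+w^2)$, where $\sigma$ is the noise level and $w$ is the rule's own current error bound. The constant $\kappa$ is large but absolute: it does not depend on the table size, the query order or the running time. No prior is used. The noise need only be centered, with a known bound on its sixth moment.

Suppose the map is known to have $s$ bounded derivatives and to drift by at most $\delta$ per cycle. We obtain a table that is smooth in mean square and whose average error over $T\ge1/\delta$ cycles is
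$$O\big(\delta^{s/(s+d)}+(\sigma^2\delta)^{s/(3s+d)}\big)$$
for every query sequence in a $d$-dimensional operating region. In the worst case over query sequences, real-valued measurements improve on this only by a constant factor. Pointwise bounds on forgetting and on adaptation holes are also given.

## 1 Introduction

Heiss 1994 [1] proposed to learn the inverse characteristic of a plant by changing one table entry according to the sign of the error and then smoothing the table. He treated one input variable and analyzed the smoothing step in idealized situations. He gave no stability proof for the complete loop, and he listed design rules and the multi-dimensional case as open. This paper determines what accuracy is possible in that setting, for any number of inputs.

The following problem is posed. In cycle $k=1,2,\dots$ the plant presents a query $x_k$. Write $z_k=(x_k,k)$. The control that would produce exactly the desired output is
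$$y_k=u(z_k)+\nu_k, \tag{1}$$
where $u$ is the unknown time-varying map and $\nu_k$ is noise. The learner applies a control $v_k$. The plant output is strictly monotone in the control, in a known direction, so the learner observes $\operatorname{sign}(y_k-v_k)$. Nothing else is observed.

Two assumptions hold throughout.

* **Passivity.** The map and the queries are arbitrary but deterministic. The queries are revealed one at a time.
* **Noise.** Let $\mathcal F_k$ be generated by the noise and the learner's random numbers up to cycle $k$. For a known $\sigma>0$,
$$E[\nu_k\mid\mathcal F_{k-1}]=0,\qquad E[\nu_k^6\mid\mathcal F_{k-1}]\le\sigma^6 .$$
The random number drawn in cycle $k$ is independent of $(\mathcal F_{k-1},\nu_k)$.

Thus $u$ is the mean of the correct control. For a noise-free plant any $\sigma>0$ may be used.

We ask for a learner with the following features:

1. no condition on the order or the frequency of the queries,
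2. an error bound at every point and every time,
3. a smooth table, for any number of inputs,
4. no forgetting beyond the drift of the plant, and no adaptation holes between visited points,
5. the same worst-case order of error as with real-valued measurements.

Theorem 1 provides features 1 and 2 for every linear rule. Theorems 2 to 5 provide the other features for maps with known bounds on smoothness and drift.

## 2 Project Motivation

Consider an engine map with $s=2$, one input and almost no noise. The driver may stay at one operating point for an hour, sweep once through a new region, and never return. Bisection is impossible because a query need not be repeated.

Signs can be converted into unbiased values by dithering the control uniformly over its whole range. This ruins the control, and it raises the effective noise level to order one. The rate in the abstract is $\delta^{2/7}$ for $\sigma=1$, compared with $\delta^{2/3}$ for small $\sigma$.

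The dither should therefore be only as wide as the current error. But this error is random, and sooner or later it leaves any such range. The converted values are then biased. Smoothing carries the bias to other entries, where further overloads follow. Widening the range with the running time suppresses overloads, but the error bound then grows with time.

The approach taken here uses a dither with polynomial tails. Its width at each point is computed from the squared increments that the smoother has carried to that point. An overload thus widens the dither exactly where it can do harm.

## 3 Values or Signs

Ribeiro, Giannakis and Roumeliotis 2006 [2] run a Kalman filter on the sign of the innovation. Their covariance recursion rests on a Gaussian approximation, and Sukhavasi and Hassibi 2009 [3] report stable systems on which this type of filter diverges. Zhang, Zhao and Guo 2022 [4] identify a constant parameter vector from binary outputs without persistent excitation, using the noise distribution. Lau and Scarlett 2025 [5] allow an unknown noise distribution, but estimate a constant from repeated samples. Theorem 1 needs no probability model for the map, no noise distribution and no repetition.

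Liu, Paes Leme and Schneider 2021 [6] bound the cumulative error of learning a fixed function of a general class from signs. Paes Leme et al. 2021 [7] track one drifting number. Feng and Rezaeimoghadam 2026 [8] treat drifting linear maps without noise, under a pricing loss and up to logarithmic factors. Unlike the present paper, this line of work can allow queries that react to the learner. It does not give the rate for smooth drifting maps, or error bounds away from the queries.

Several ingredients are borrowed.

* Dividing a binary response by the density of the threshold is the device of Lewbel 2000 [9].
* The functional (7) was introduced by Nair and Evans 2004 [10] for zooming quantizers, together with a triangle inequality. The new point is Lemma 1. It lets the errors of arbitrarily many one-bit conversions add *in squares* within this functional.
* The modulus (10) and its duality with linear estimators are due to Donoho 1994 [12]. The smoothing operator is that of Fefferman 2005 [13].
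* Lemma 2 bounds a variant of the eluder dimension of Russo and Van Roy 2014 [14]. Grant and Leslie 2020 [15] studied that dimension for smooth functions of one variable. Following a convex set of Taylor polynomials through the scales is an idea from Whitney extension theory (Carruth et al. 2020 [16]).

## 4 The Algorithm

Let $\mathcal U$ be any class of maps. A *linear rule* assigns to each $z=(x,k)$ weights $c_j(z)$, $j<k$, and a bias bound $b(z)$ such that
$$\Big|g(z)-\sum_{j<k}c_j(z)g(z_j)\Big|\le b(z)\qquad\text{for all }g\in\mathcal U. \tag{2}$$
The weights and the bound may depend on $z$ and on $x_1,\dots,x_{k-1}$. Smoothing splines, kernel smoothers and LMS are examples. So are the global and local schemes of [1] with a linear gain.

The algorithm produces a substitute measurement $\hat y_j$ and a number $q_j$ in each cycle. It keeps two tables,
$$\hat u(z)=\sum_{j<k}c_j(z)\hat y_j,\qquad Q(z)=\sigma^2+b(z)^2+\sum_{j<k}c_j(z)^2q_j. \tag{3}$$

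* choose a linear rule and start the system ($k=1$)
* repeat forever:
  * read the query $x_k$ and look up $\hat u(z_k)$ and $\lambda_k=Q(z_k)^{1/2}$
  * draw $\tau_k$ with density $\rho(t)=2(1+|t|)^{-5}$
  * apply $v_k=\hat u(z_k)+\lambda_k\tau_k$
  * set $I_k=\tfrac14\lambda_k(1+|\tau_k|)^5\,[\operatorname{sign}(y_k-v_k)+\operatorname{sign}\tau_k]$
  * set $\hat y_k=\hat u(z_k)+I_k$ and $q_k=\lambda_k^2+I_k^2$  (updating)
  * form the tables (3) for cycle $k+1$  (smoothing)

The dither has $E\tau_k=0$ and $E\tau_k^2=1/3$.

## 5 Convergence and Stability

In this section and in Appendix A, $C$ denotes absolute constants.

### 5.1 One cycle

For real $Y$ and $\tau$ with density $\rho$, put
$$J=J(Y,\tau)=\tfrac14(1+|\tau|)^5[\operatorname{sign}(Y-\tau)+\operatorname{sign}\tau].$$
Almost surely, $J=\operatorname{sign}(Y)/\rho(\tau)$ if $\tau$ lies between $0$ and $Y$, and $J=0$ otherwise. Hence
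$$EJ=Y,\qquad EJ^2=\frac{(1+|Y|)^6-1}{12}\le3(1+Y^6). \tag{4}$$

**Lemma 1** Let $\Phi(M,Q)=M^6/Q^2$. For all real $M,Y$ and all $Q>0$,
$$E\,\Phi(M+Y-J,\;Q+1+J^2)\le\Phi(M,Q)+C(1+Y^6).$$

The computation is given in Appendix A. The coefficient of $\Phi(M,Q)$ is exactly one, so the lemma can be iterated any number of times.

### 5.2 Arbitrarily many cycles

**Theorem 1** There is an absolute constant $\kappa$ with the following property. Take any linear rule and any query sequence. Let $r_1,r_2,\dots$ be numbers with
$$r_k\ge\kappa\big(\sigma^2+w(z_k)^2\big),\qquad\text{where}\quad w(z)^2=b(z)^2+\sum_{j<k}c_j(z)^2r_j. \tag{5}$$
Then, for every $u\in\mathcal U$, the errors $\hat y_k-u(z_k)$ are martingale differences with variance at most $r_k$. For all $z$ and $k$,
$$E\big(\hat u(z)-u(z)\big)^2\le w(z)^2,\qquad E(v_k-y_k)^2\le\tfrac43\big(\sigma^2+w(z_k)^2\big). \tag{6}$$

Since $w(z_k)$ involves only $r_1,\dots,r_{k-1}$, condition (5) can always be met recursively.

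**Proof:** Let $Y_k=y_k-\hat u(z_k)$, so that $I_k=\lambda_kJ(Y_k/\lambda_k,\tau_k)$. Define
$$N_k=E\big[\lambda_k^2+Y_k^6/\lambda_k^4\big]. \tag{7}$$
Then $N_k\ge\sigma^2$, and (4) gives $Eq_k\le4N_k$. We show by induction that $4N_k\le r_k$.

Fix $k$ and abbreviate $c_j=c_j(z_k)$ and $b=b(z_k)$. Since $\hat y_j=y_j-(Y_j-I_j)$, we have $Y_k=\beta+\zeta+M_{k-1}$, where
$$\beta=u(z_k)-\sum_{j<k}c_ju(z_j),\qquad \zeta=\nu_k-\sum_{j<k}c_j\nu_j,\qquad M_n=\sum_{j\le n}c_j(Y_j-I_j).$$

a) *Bias and noise.* Put $V=\sigma^2+b^2+\sigma^2\sum c_j^2$. Every $q_j$ is at least $\sigma^2$, so $\lambda_k^2\ge V$. By (2), $\beta^2\le V$. For martingale differences $D_j$, Burkholder's inequality [11] and Minkowski's inequality give $E(\sum D_j)^6\le C(\sum\|D_j\|_6^2)^3$. Thus $E\zeta^6\le CV^3$, and
$$E\big[(\beta+\zeta)^6/\lambda_k^4\big]\le CV.$$

b) *Conversion errors.* Put $Q_n=\sigma^2+b^2+\sum_{j\le n}c_j^2q_j$, so that $Q_{k-1}=\lambda_k^2$. Let $n<k$ and $c_n\ne0$. Condition on $(\mathcal F_{n-1},\nu_n)$ and put $a=c_n\lambda_n$. Apply Lemma 1 to $M_{n-1}/a$, $Q_{n-1}/a^2$ and $Y_n/\lambda_n$. Because $\Phi(aM,a^2Q)=a^2\Phi(M,Q)$, this gives
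$$E\,\Phi(M_n,Q_n)\le E\,\Phi(M_{n-1},Q_{n-1})+Cc_n^2N_n.$$
The same holds trivially if $c_n=0$. Summing from $M_0=0$,
$$E\big[M_{k-1}^6/\lambda_k^4\big]\le C\sum_{j<k}c_j^2N_j.$$

c) *Closing the loop.* By (3),
$$E\lambda_k^2\le\sigma^2+b^2+4\sum_{j<k}c_j^2N_j. \tag{8}$$
Combine a), b) and (8), using $Y_k^6\le32(\beta+\zeta)^6+32M_{k-1}^6$ and $\sigma^2\le N_j$. With an absolute constant $C_1$,
$$N_k\le C_1\Big(\sigma^2+b^2+\sum_{j<k}c_j^2N_j\Big)\le C_1\big(\sigma^2+w(z_k)^2\big).$$
The choice $\kappa=4C_1$ completes the induction.

d) By (4), $E[I_k\mid\mathcal F_{k-1}]=u(z_k)-\hat u(z_k)$. Therefore
$$\hat y_k-u(z_k)=I_k-E[I_k\mid\mathcal F_{k-1}].$$
This is a martingale difference with variance at most $EI_k^2\le Eq_k\le r_k$. Orthogonality and (2) give the first bound in (6). The second follows from $E(v_k-y_k)^2=EY_k^2+\frac13E\lambda_k^2$, since $EY_k^2$ and $E\lambda_k^2$ are both at most $\sigma^2+w(z_k)^2$. □

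**Conclusion:** Designing a sign learner is reduced to a linear problem. The rule must tolerate noise proportional to its own error bound. Not every rule does, but there is a simple sufficient condition. If $b(z_k)\le\bar b$ and $\sum_jc_j(z_k)^2\le1/(2\kappa)$ for all $k$, then the constant $r_k=2\kappa(\sigma^2+\bar b^2)$ satisfies (5) forever.

## 6 Smoothing in Several Dimensions

Let the queries lie in $[0,1)^m$. Fix an integer $s\ge1$ and a drift $0<\delta\le1$. For $F\in C^{s-1,1}(\mathbb R^m)$ put $\|F\|=\max_{|\alpha|\le s}\|\partial^\alpha F\|_\infty$. In this section
$$\mathcal U=\{g:\ \|g(\cdot,k)\|\le1\ \text{ and }\ |g(x,k+1)-g(x,k)|\le\delta\ \text{ for all }x,k\}. \tag{9}$$
This class is convex, symmetric, and compact under pointwise convergence. Constants may now depend on $m$ and $s$, but never on $\delta$, $\sigma$, the queries or the time.

Four subproblems are considered:

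1. How should the weights be chosen? (section 6.1)
2. What happens at points that are not queried? (section 6.2)
3. How much harm can the order of the queries do? (section 6.3)
4. Would real-valued measurements help? (section 6.4)

### 6.1 The smoothing step

We use the following result.

**Fefferman's theorem [13].** Let $\mathcal E\subset\mathbb R^m$ and $t:\mathcal E\to[0,\infty)$ be arbitrary. Consider the linear space of all $f:\mathcal E\to\mathbb R$ for which there are $F$ and $M<\infty$ with $\|F\|\le M$ and $|F-f|\le Mt$ on $\mathcal E$. There is a linear operator $\mathcal S$ from this space to $C^{s-1,1}(\mathbb R^m)$ such that, whenever $f$ admits $M=1$,
$$\|\mathcal Sf\|\le A_0,\qquad|\mathcal Sf-f|\le A_0t\ \text{ on }\mathcal E.$$
The constant $A_0$ depends only on $m$ and $s$.

Put $A=2(1+A_0)$. For $z=(x,k)$ define recursively
$$\omega(z)=\max\Big\{g(z):\ g\in\mathcal U,\ \sum_{j<k}\frac{g(z_j)^2}{r_j}\le1\Big\},\qquad r_k=\kappa\big(\sigma^2+A^2\omega(z_k)^2\big). \tag{10}$$
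A map $g$ that satisfies the constraints in (10) is called *feasible at time $k$*. Note that $0\le\omega\le1$, and that $\omega$ does not depend on the observed signs.

**Theorem 2** For the class (9) there is a linear rule, using only the last $1/\delta$ cycles, for which the algorithm satisfies
$$E\big(\hat u(z)-u(z)\big)^2\le A^2\omega(z)^2,\qquad E\int_{[0,1)^m}\big(\partial^\alpha\hat u(x,k)\big)^2dx\le A^2.$$
This holds for every query sequence, every $u\in\mathcal U$, all $z=(x,k)$ with $x\in[0,1)^m$, and all $|\alpha|\le s$.

**Proof:** Fix $k$. All sums run over the window $k-1/\delta<j<k$, and $e$ ranges over vectors with $\sum e_j^2/r_j\le1$. By the minimax theorem,
$$\min_c\max_{g\in\mathcal U,\,e}\Big[g(z)-\sum c_j\big(g(z_j)+e_j\big)\Big]=\max\Big\{g(z):\ g\in\mathcal U,\ \sum\frac{g(z_j)^2}{r_j}\le1\Big\}.$$
Indeed, after the order is exchanged, the minimization over $c$ forces $e_j=-g(z_j)$. The minimum on the left is attained because the $r_j$ are positive.

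The right side is at most $2\omega(z)$. To see this, multiply $g(\cdot,j)$ by $\frac12\max(0,1-\delta|k-j|)$. The product lies in $\mathcal U$ and vanishes before the window, so it is feasible at time $k$.

Let $c_j^0(x)$ be minimizing weights at $(x,k)$. For all $g$ and $e$, symmetry shows that the function $f=\sum c^0_j(\cdot)(g(z_j)+e_j)$ satisfies
$$|f-g(\cdot,k)|\le2\omega(\cdot,k).$$
Apply Fefferman's theorem with $\mathcal E=[0,1)^m$ and $t=2\omega(\cdot,k)$. Each such $f$ admits $M=1$. Taking $g=0$ shows that each $c_j^0$ lies in the domain of $\mathcal S$. Set $c_j(\cdot,k)=\mathcal Sc_j^0$. By linearity,
$$\Big\|\sum c_j(\cdot,k)\big(g(z_j)+e_j\big)\Big\|\le A,\qquad\Big|g(z)-\sum c_j(z)\big(g(z_j)+e_j\big)\Big|\le A\omega(z). \tag{11}$$

Let $b(z)$ be the smallest number allowed in (2). Maximizing the second inequality in (11) over $g$ and $e$ gives
$$b(z)+\Big(\sum c_j(z)^2r_j\Big)^{1/2}\le A\omega(z).$$
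Hence $w\le A\omega$, condition (5) holds, and Theorem 1 gives the error bound.

In the first inequality of (11), take $g=u$ and maximize over a countable dense set of vectors $e$. For almost every $x$,
$$\Big|\sum\partial^\alpha c_j(x,k)\,u(z_j)\Big|+\Big(\sum\big(\partial^\alpha c_j(x,k)\big)^2r_j\Big)^{1/2}\le A.$$
By orthogonality of the errors $\hat y_j-u(z_j)$, we get $E(\partial^\alpha\hat u(x,k))^2\le A^2$. Integrate over $x$. □

For $m=1$ and $s=2$, the second bound controls the roughness penalty used in [1].

### 6.2 Forgetting and adaptation holes

**Theorem 3** The function $\omega$ in the error bound of Theorem 2 has the following properties.

a) For every query sequence and all $t\ge0$, $\ \omega(x,k+t)\le\omega(x,k)+\delta t$.

b) Divide a cube $\mathcal B\subset[0,1)^m$ of side $h$ into $(4ms^2)^m$ equal subcubes. Let $W_1,\dots,W_{t+1}$ be consecutive time intervals of length at most $\ell$. Suppose each of the first $t$ intervals contains at least $n\ge16\kappa A^2$ queries in every subcube. Then on all of $\mathcal B\times W_{t+1}$,
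$$\omega\le C\big(h^s+\delta\ell+\sigma/\sqrt n\big)+2^{-t}.$$

**Proof:** a) A map $g$ that is feasible at time $k+t$ is feasible at time $k$, and $g(x,k+t)\le g(x,k)+\delta t$.

b) Let $\Omega_i$ be the supremum of $\omega$ on $\mathcal B\times W_i$. Let $i\le t$, let $(x,k)\in\mathcal B\times W_{i+1}$, and let $g$ be feasible at time $k$. In each subcube, some query $z_j$ from $W_i$ has
$$|g(z_j)|\le\sqrt{r_j/n}\le\sqrt{\kappa/n}\,(\sigma+A\Omega_i).$$
Let $p$ be the Taylor polynomial of degree $s-1$ of $g(\cdot,k)$ at $x$. At the selected queries, $p$ differs from $g$ by at most $C(h^s+\delta\ell)$.

Markov's inequality for polynomials bounds each first partial derivative of $p$ on $\mathcal B$ by $(2s^2/h)\sup_{\mathcal B}|p|$. So $p$ varies on a subcube by at most $\frac12\sup_{\mathcal B}|p|$. Thus $\sup_{\mathcal B}|p|$ is at most twice the maximum of $|p|$ over the selected queries. Since $g(x,k)=p(x)$,
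$$\Omega_{i+1}\le C\big(h^s+\delta\ell+\sigma/\sqrt n\big)+\tfrac12\Omega_i.$$
Iterate from $\Omega_1\le1$. □

**Conclusion:** However long the plant stays elsewhere, $\omega$ grows no faster than the drift. Points that are never queried are filled in with the full approximation order $h^s$. No condition is imposed outside $\mathcal B$.

### 6.3 Arbitrary order of the queries

Call $X\subset[0,1)^m$ an *operating region of dimension* $d>0$ if there is a constant $C_X\ge1$ such that:

* for each $i\ge0$, $X$ meets at most $C_X2^{id}$ dyadic cubes of side $2^{-i}$;
* for each $0<h\le1$, $X$ contains at least $h^{-d}/C_X$ points at mutual maximum-norm distance at least $h$.

The whole cube has dimension $m$, and a smooth operating curve has dimension one. In Theorems 4 and 5 the constants may also depend on $d$ and $C_X$. Put
$$\varepsilon_*=\min\big\{1,\ \delta^{s/(s+d)}+(\sigma^2\delta)^{s/(3s+d)}\big\}.$$

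**Theorem 4** For every query sequence in $X$, every $u$ in the class (9) and every $T\ge1/\delta$, the learner of Theorem 2 satisfies
$$\frac1T\sum_{k\le T}\Big(E\big(\hat u(z_k)-u(z_k)\big)^2\Big)^{1/2}\le C\varepsilon_*.$$
The learner does not need to know $X$, $d$ or $T$.

The proof counts the queries at which $\omega$ is large. A single small cube can contain logarithmically many of them. This happens, for example, when a slope is probed at geometrically growing distances from one point. The next lemma shows that it cannot happen in most cubes.

Let $\eta_i=2^{-is}$. A *cell of level* $i\ge0$ is the product of a half-open dyadic cube of side $2^{-i}$ and a maximal block of times $k$ on which $\lfloor\delta k/\eta_i\rfloor$ is constant. Let $D$ be the dimension of the space of polynomials of degree less than $s$ in $m$ variables.

**Lemma 2** There is a constant $C_*\ge1$ with the following property. Let $\bar z_1,\dots,\bar z_n$ be points of $[0,1)^m\times\mathbb N$. Suppose that $g_1,\dots,g_n\in\mathcal U$ satisfy
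$$|g_l(\bar z_j)|\le\eta_L\quad(j<l),\qquad|g_l(\bar z_l)|>C_*\eta_L.$$
Then $n$ is at most $D$ times the number of cells of levels $0,\dots,L$ that contain one of the points.

**Proof:** a) *Ranks.* For a cell $v$ of level $i$ put $\|g\|_v=\sup_v|g|/\eta_i$. Let $(x,k)\in v$, and let $\pi g$ be the Taylor polynomial of degree $s-1$ of $g(\cdot,k)$ at $x$. By (9),
$$\|g-\pi g\|_v\le C_0:=1+m^s\qquad(g\in\mathcal U). \tag{12}$$

A *unit combination* is a linear combination whose coefficients satisfy $\sum|a_t|=1$. The *rank* of a set $\mathcal G\subset\mathcal U$ in $v$ is the largest number of elements of $\mathcal G$ all of whose unit combinations have $\|\cdot\|_v\ge C_0+1$. The rank is at most $D$: any $D+1$ elements have a unit combination $g\in\mathcal U$ with $\pi g=0$, and (12) applies to it.

The sets
$$\mathcal U_l=\{g\in\mathcal U:\ |g(\bar z_j)|\le\eta_L\text{ for }j<l\}$$
decrease with $l$. Hence their rank in a given cell drops at most $D$ times. It suffices to show that each step from $\mathcal U_l$ to $\mathcal U_{l+1}$ lowers the rank in one of the cells $v_0,\dots,v_L$ that contain $\bar z_l$. Assume that some step does not, and let $R_i$ be the common rank in $v_i$.

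b) *Passing to polynomials.* Take Taylor polynomials at $\bar z_l$. The sets $\Gamma=\pi\mathcal U_l$ and $\Gamma'=\pi\mathcal U_{l+1}\subset\Gamma$ are compact, convex and symmetric. Write $|p|_i=\|p\|_{v_i}$ and $B=2C_0+1$. By (12):

(i) $\Gamma'$ contains $R_i$ elements all of whose unit combinations have $|\cdot|_i\ge1$.

(ii) Any $R_i+1$ elements of $\Gamma$ have a unit combination with $|\cdot|_i\le B$.

The cubes of $v_0,\dots,v_L$ are nested. Enlarging a cube by a factor $2^j$ increases the supremum of $|p|$ by a factor of at most $C2^{j(s-1)}$. Hence
$$|p|_{i+1}\le2^s|p|_i,\qquad|p|_{i'}\le C2^{-(i-i')}|p|_i\quad(i'\le i). \tag{13}$$

Let $\Delta_i$ be the smallest number such that every $p\in\Gamma$ can be written as
$$p=p'+p'',\qquad p'\in\Delta_i\Gamma',\quad|p''|_i\le\Delta_i.$$
Then $\Delta_0\le1+C_0$ by (12), and $\Delta_{i+1}\le2^s\Delta_i$ by (13).

c) *Jumping between levels of equal rank.* We claim that
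$$i'<i\ \text{ and }\ R_{i'}=R_i\quad\Longrightarrow\quad\Delta_i\le C(1+\Delta_{i'}), \tag{14}$$
however far apart the two levels are. For bounded $i-i'$ this follows from b). By (13) we may therefore assume that $|\cdot|_{i'}\le|\cdot|_i/(2B)$.

Decompose $p\in\Gamma$ at level $i'$ and put $e_0=p''/(1+\Delta_{i'})$. Then $e_0\in\Gamma$ and $|e_0|_{i'}\le1$. Take $e_1,\dots,e_{R_i}\in\Gamma'$ from (i) at level $i'$. By (ii), some unit combination $e=\sum_{t\ge0}a_te_t$ has $|e|_i\le B$, and so $|e|_{i'}\le\frac12$. Thus
$$1-|a_0|\le\Big|\sum_{t\ge1}a_te_t\Big|_{i'}\le\tfrac12+|a_0|,$$
which gives $|a_0|\ge\frac14$. Consequently $e_0$ is the sum of an element of $4\Gamma'$ and a polynomial with $|\cdot|_i\le4B$. Since $p=p'+(1+\Delta_{i'})e_0$, we obtain $\Delta_i\le5B(1+\Delta_{i'})$. This proves (14).

d) Start at level $0$. Jump to the last level that has the current rank, advance by one level, and repeat until level $L$ is reached. No rank value is used twice, so there are at most $D+1$ jumps and $D$ single steps. Hence $\Delta_L\le C$, independently of $L$.

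Decompose $\pi g_l$ at level $L$ and evaluate it at $\bar z_l$. Elements of $\Gamma'$ have absolute value at most $\eta_L$ there. So $|g_l(\bar z_l)|\le2\Delta_L\eta_L$, which is a contradiction if $C_*$ is large enough. □

**Proof of Theorem 4:** By Theorem 2 it suffices to bound the average of $\omega(z_k)$. Since $\omega\le1$, we may assume $\varepsilon_*<1$. For $\varepsilon=\frac12,\frac14,\dots$ let
$$\mathcal K_\varepsilon=\{k\le T:\ \varepsilon<\omega(z_k)\le2\varepsilon\}.$$
Let $L$ be the first level with $C_*\eta_L\le\varepsilon$. Then $\eta_L\ge\varepsilon/C$.

For $k\in\mathcal K_\varepsilon$, let $g_k$ attain the maximum in (10). Then $g_k(z_k)>C_*\eta_L$ and
$$\sum_{j\in\mathcal K_\varepsilon,\ j<k}g_k(z_j)^2\le\kappa(\sigma^2+4A^2\varepsilon^2).$$
So at most $C(1+\sigma^2/\varepsilon^2)$ earlier indices $j\in\mathcal K_\varepsilon$ have $|g_k(z_j)|>\eta_L$. Color the indices in increasing order, giving $k$ a color not used by any of these $j$. This needs at most $C(1+\sigma^2/\varepsilon^2)$ colors, and Lemma 2 applies to each color class.

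Since $\delta T\ge1$, the number of cells of levels at most $L$ that meet $X\times\{1,\dots,T\}$ is at most
$$\sum_{i\le L}C_X2^{id}(1+\delta T/\eta_i)\le C\delta T\varepsilon^{-1-d/s}.$$
Hence $|\mathcal K_\varepsilon|\le C(1+\sigma^2/\varepsilon^2)\,\delta T\varepsilon^{-1-d/s}$. Summing over dyadic $\varepsilon$,
$$\frac1T\sum_{k\le T}\omega(z_k)\le2\varepsilon_*+\sum_{\varepsilon>\varepsilon_*}\frac{2\varepsilon|\mathcal K_\varepsilon|}{T}\le2\varepsilon_*+C\delta\varepsilon_*^{-d/s}+C\sigma^2\delta\varepsilon_*^{-2-d/s}\le C\varepsilon_*.\qquad\square$$

### 6.4 Comparison with real-valued measurements

The lower bound uses the standard two-point method.

**Theorem 5** There are a constant $c>0$, a periodic query sequence in $X$ and an admissible Gaussian noise with the following property. For every $T\ge1/\delta$, every learner satisfies
$$\sup_{u\in\mathcal U}\ \frac1T\sum_{k\le T}E|\hat u(z_k)-u(z_k)|\ge c\,\varepsilon_*.$$
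This holds even if the learner knows all queries in advance and sees $y_1,\dots,y_{k-1}$ before cycle $k$.

**Proof:** Let $\varepsilon$ be the larger of $\delta^{s/(s+d)}$ and $\min\{1,(\sigma^2\delta)^{s/(3s+d)}\}$. Then $\delta\le\varepsilon\le1$ and $\varepsilon\ge\varepsilon_*/2$. Put $h=(2C_X)^{-1/d}\varepsilon^{1/s}$. Query cyclically $N\ge2\varepsilon^{-d/s}$ points $\xi_i\in X$ at mutual distance at least $h$. Let the noise be independent Gaussian with standard deviation $\sigma/2$.

Divide time into blocks of length $n=\lceil\varepsilon/\delta\rceil$. Then $n\le T$ and $n/N\le\varepsilon^{1+d/s}/\delta$. Take a smooth function $0\le\varphi\le1$ supported in $(-\frac12,\frac12)^m$ with $\varphi(0)=1$. Put
$$\mu=\frac{h^s}{4\|\varphi\|}\le\frac\varepsilon4,\qquad\psi(t)=\frac{\min(t,n+1-t)}{n}.$$
In the $t$-th cycle of a block let
$$u(x,k)=\mu\,\psi(t)\sum_i\theta_i\,\varphi\big((x-\xi_i)/h\big).$$
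The $\theta_i$ are independent fair signs, drawn afresh for each block. The spatial norm is at most one and the change per cycle is at most $2\mu/n\le\delta$. So $u\in\mathcal U$.

Fix a cycle with query $\xi_i$, and reveal all signs except the current $\theta_i$. Fewer than $n/N$ earlier measurements depend on this sign. If $\varepsilon=\delta^{s/(s+d)}$, there are none. Otherwise $n/N\le\sigma^2/\varepsilon^2$, and the two possible mean vectors are at Euclidean distance at most $2\mu\sigma/\varepsilon\le\sigma/2$.

In both cases the two distributions of the data have total variation distance at most $\frac12$. The expected error is therefore at least $\mu\psi(t)/2$. The mean of $\psi$ over a block is at least $\frac14$, and complete blocks cover at least half of the $T$ cycles. So the average error is at least $\mu/16\ge c\,\varepsilon_*$. □

**Conclusion:** In the worst case over maps and query sequences, signs and real values both give an average table error of order $\varepsilon_*$, uniformly in $\sigma$ and $\delta$. By (6), the applied control, dither included, misses $y_k$ by $O(\sigma+\varepsilon_*)$ on average.

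## 7 Realization

If the linear rule is recursive, so is its sign version. Let the table have $n$ entries, and let the rule be
$$\hat{\mathbf u}_{k+1}=F_k\hat{\mathbf u}_k+\mathbf g_k\hat y_k,\qquad\hat{\mathbf u}_1=0,$$
where $F_k$ and $\mathbf g_k$ depend only on the queries. The sums $\sum c_j^2q_j$ in (3) are then the diagonal entries of $\Sigma_k$, where
$$\Sigma_{k+1}=F_k\Sigma_kF_k^T+q_k\mathbf g_k\mathbf g_k^T,\qquad\Sigma_1=0. \tag{15}$$
No past measurements have to be stored.

**Example:** Let $\mathbf u$ be a constant table with $\mathbf u^TP_1^{-1}\mathbf u\le1$, where $P_1^{-1}=pK+p_0I$ and $p,p_0>0$. Here $K$ is the roughness matrix of [1], or any positive semidefinite multi-dimensional analog. Let $\mathbf e_k$ be the unit vector of the queried entry, and set
$$r_k=\kappa(\sigma^2+\mathbf e_k^TP_k\mathbf e_k),\qquad P_{k+1}^{-1}=P_k^{-1}+\frac{\mathbf e_k\mathbf e_k^T}{r_k},\qquad\hat{\mathbf u}_{k+1}=\hat{\mathbf u}_k+\frac{P_{k+1}\mathbf e_k}{r_k}\,I_k.$$
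Only the increment is smoothed.

Induction gives $\hat{\mathbf u}_k=P_k\sum_{j<k}\mathbf e_j\hat y_j/r_j$, a weighted smoothing spline of the substitute measurements. Its squared bias bounds form the diagonal of $P_kP_1^{-1}P_k$. They are included in (15) by starting from $\Sigma_1=P_1$. The variance terms in (5) form the diagonal of $P_k(P_k^{-1}-P_1^{-1})P_k$. So $w^2$ is the diagonal of $P_k$.

By Theorem 1, this diagonal bounds the mean-square error for every query order. It never increases. Since the $r_k$ are bounded, it tends to zero at every entry that is queried infinitely often. All matrix updates have rank at most two, so a cycle costs $O(n^2)$ operations.

Finally, suppose that $y_k$ is known to lie in a given interval. Then $v_k$ may be clipped to that interval, because the sign for a control outside it is known in advance.

## 8 Conclusion

For passive queries and centered noise with bounded sixth moment, one sign per query can replace a real-valued measurement in any linear learning rule with a known bias bound. The cost is additional noise proportional to the noise level and to the rule's own error bound. For smooth drifting maps with any number of inputs, this gives the optimal worst-case tracking rate without logarithmic factors, together with a smooth table and pointwise error bounds.

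Several problems remain. The value of $\kappa$ produced by the proof is far too large to serve as a tuning value. The rule of Theorem 2 uses convex programs and Fefferman's operator, and no low computational cost is claimed for it. The bounds on smoothness, drift and noise must be known. Queries that react to earlier controls are not covered.

## Appendix A

**Proof of Lemma 1:** By symmetry assume $Y\ge0$, so that $J\ge0$. Put
$$\gamma=\sqrt{Q+1},\qquad\xi=\frac{M+Y}{\gamma},\qquad h=\frac J\gamma.$$

a) The function $\Phi$ is convex for $Q>0$, because its Hessian has nonnegative diagonal and determinant $36M^{10}/Q^6$. The tangent plane at $(M+Y,Q+1)$ gives
$$\Phi(M+Y,Q+1)-\Phi(M,Q)\le6\xi^5\gamma Y-2\xi^6. \tag{16}$$

b) The effect of $J$ is
$$\Phi(M+Y-J,Q+1+J^2)-\Phi(M+Y,Q+1)=\gamma^2G,\qquad G=\frac{(\xi-h)^6}{(1+h^2)^2}-\xi^6.$$

Let $h>1$. Convexity of the sixth power, with weights $\frac45$ and $\frac15$, gives $(\xi-h)^6\le4\xi^6+5^5h^6$. Since $(1+h^2)^2\ge\max(4,h^4)$, we get $G\le5^5h^2$.

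Let $0\le h\le1$. Taylor's formula gives $(\xi-h)^6\le\xi^6-6\xi^5h+15(|\xi|+1)^4h^2$. Therefore
$$(1+h^2)^2(G+6\xi^5h)\le h^2\big[15(|\xi|+1)^4+18|\xi|^5-2\xi^6\big]\le h^2(C-\xi^6).$$
It follows that $G\le-6\xi^5h-\frac14\xi^6h^2+Ch^2$.

With $J_0=J\,\mathbf 1\{J\le\gamma\}$, both cases are covered by
$$\gamma^2G\le-6\xi^5\gamma J_0-\tfrac14\xi^6J_0^2+CJ^2. \tag{17}$$

c) Add (16) to the expectation of (17). The expected increase of $\Phi$ is at most
$$6\xi^5\gamma\,(Y-EJ_0)-\xi^6\big(2+\tfrac14EJ_0^2\big)+C\,EJ^2. \tag{18}$$
By (4), the last term is at most $C(1+Y^6)$. Define $R>0$ by $(1+R)^5=2\gamma$. Then $J_0=J(\min(Y,R),\tau)$ almost surely.

If $Y\le R$, the first term of (18) vanishes and the second is not positive.

If $Y>R$, then (4) gives $EJ_0=R$ and $2+\frac14EJ_0^2\ge(1+R)^6/48$. With $a=|\xi|(1+R)$, the first two terms of (18) sum to at most
$$3a^5Y-\frac{a^6}{48}\le CY^6,$$
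because the left side is largest at $a=120Y$. □
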